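\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{slashed}
\usepackage{tabularx,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Dw}{\slashed{\mathcal{D}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Convergence Proof for Distributed Optimization\\
via Topological Dirac Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Rodriguez-Camargo,
Urquijo-Rodriguez, and Mojica-Nava for gradient flows coupled by the Dirac
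operator of a cell complex. For $\nu$-strongly convex costs, coupling
strengths $\gamma_0,\gamma_1$, and incidence matrices of largest norm
$b_{\max}$, the theorem gives global exponential convergence to the
synchronized optimum at rate $\nu-b_{\max}\sqrt{\gamma_0\gamma_1}$ whenever
this number is positive. In the isotropic case, both the condition and the
rate are sharp. The original proof decomposes the space of signals into
invariant sectors and computes the whole spectrum of the coupling. We replace
that analysis by a two-line inequality, which follows from the fact that adding
a boundary to a signal does not change the boundary of the signal. A single
eigenvector then gives sharpness. The argument is the same for complexes of
every dimension.
\end{abstract}

\noindent\textbf{Keywords:} Dirac operator, distributed optimization, cell
complexes, exponential stability

%======================================================================
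\section{Introduction}
\label{sec:introduction}
%======================================================================

In distributed optimization, agents minimize a sum of private costs while
communicating only with their neighbors~\cite{nedic2009}. When they are
coupled by the Laplacian of an undirected graph, the coupling is positive
semidefinite and enters an energy estimate with a favorable sign. On a
simplicial or cell complex, signals of different dimensions can instead be
coupled by the topological Dirac operator~\cite{bianconi2021,calmon2023}. This
operator is indefinite, so a convergence proof must measure how much energy it
can inject.

Carletti, Giambagli, Muolo, and Bianconi~\cite{carletti2024} determined when
Dirac-coupled oscillators admit a globally synchronized state and studied its
stability through a Master Stability Function. Rodriguez-Camargo,
Urquijo-Rodriguez, and Mojica-Nava~\cite{dosc} replaced the oscillators by
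gradient flows and called the resulting method distributed optimization over
simplicial complexes (DOSC). Their main result~\cite[Theorems~9 and~10]{dosc}
concerns the condition
\begin{equation}
\label{eq:condition}
\gamma_0\gamma_1<\nu^2/b_{\max}^2 .
\end{equation}
It states that \eqref{eq:condition} implies global exponential convergence at
rate $\nu-b_{\max}\sqrt{\gamma_0\gamma_1}$, and that for isotropic costs the
condition is necessary and the rate is exact. Their proof, the only one we
know of, follows the spectral approach of~\cite{calmon2023,carletti2024}. It
splits the signals into three orthogonal subspaces, shows that each is
invariant, and reduces two of them to $2\times2$ blocks by singular value
decompositions. The resulting spectrum gives the local theorem and is then
inserted into a weighted Lyapunov estimate to give the global one.

In this paper, we show that neither the decomposition nor the spectrum is
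needed. If $B$ is the boundary operator, then a signal $y$ and the signal
$y+By/b_{\max}$ have the same boundary. Applying the norm bound for $B$ to the
second signal, instead of the first, produces the sharp constant directly.

Contributions: We make three contributions.
(i)~We prove global convergence at the stated rate without using any
eigenvector or invariant subspace (Lemma~\ref{lem:boundary} and
Theorem~\ref{thm:global}). The proof needs no change for complexes of
dimension greater than two, an extension announced in~\cite{dosc}.
(ii)~We obtain the necessity of~\eqref{eq:condition} and the optimality of the
rate from one eigenvector. The argument applies to the nonlinear flow and
includes the case $\gamma_0\gamma_1=\nu^2/b_{\max}^2$
(Theorem~\ref{thm:isotropic}).
(iii)~As a by-product, we obtain the exact local stability condition for
heterogeneous Hessians, which is left open in~\cite{dosc}
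(Proposition~\ref{prop:hetero}).

Table~\ref{tab:comparison} compares the two proofs. We keep two ingredients
of~\cite{dosc}: the verification that the optimum is an equilibrium, and the
diagonal weight that balances the two coupling strengths. In physics, such a
weight is known as an imaginary gauge transformation~\cite{hatano1996}. The
inequality in Lemma~\ref{lem:boundary} is also known. It can be read off from
the Dirac spectrum, which is computed in~\cite{calmon2023} through the Hodge
Laplacians and the Dirac decomposition. It also follows from the case $n=2$ of
the bound $|\ip{y}{Ty}|\le\|T\|\,\|y\|^2\cos\frac{\pi}{n+1}$ for operators
with $T^n=0$, due to Haagerup and de la Harpe~\cite{haagerup1992}. We use
neither result. The simplification lies in proving the inequality directly and
deducing the convergence theorem from it.

\begin{table}[htbp]
\footnotesize
\caption{Ingredients of the two convergence proofs.}
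\label{tab:comparison}
\centering
\smallskip
\begin{tabularx}{\textwidth}{l X X}
\toprule
Step & Proof in~\cite{dosc} & This paper\\
\midrule
Splitting of the signals
 & Three subspaces, shown to be orthogonal, spanning, and invariant (Lemma~8)
 & None\\
Bound on the coupling
 & Singular value decompositions and $2\times2$ blocks in each sector
   (Theorem~9, Appendix~A)
 & One application of $\|Bx\|\le b_{\max}\|x\|$\\
Unequal strengths & Diagonal weight & The same weight\\
Sharpness & Full spectrum & One eigenvector\\
\bottomrule
\end{tabularx}
\end{table}

Section~\ref{sec:preliminaries} fixes the notation, and
Section~\ref{sec:framework} describes the model and its equilibrium.
Section~\ref{sec:convergence} contains the convergence proof.
Section~\ref{sec:examples} revisits two settings simulated in~\cite{dosc}, and
Section~\ref{sec:conclusions} concludes.

%======================================================================
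\section{Preliminaries}
\label{sec:preliminaries}
%======================================================================

This section defines the signals and the operators that act on them. Inner
products and vector norms are Euclidean, and the norm of a matrix is its
operator norm.

\begin{definition}[Complex and incidence matrices]
Throughout, $\mathcal K$ is a finite oriented simplicial or cell complex of
dimension $K\ge1$, with $N_k$ cells of dimension $k$ and $\mathcal N$ cells in
total. For $1\le k\le K$, the signed incidence matrix
$B_k\in\RR^{N_{k-1}\times N_k}$ sends each $k$-cell to its oriented boundary.
These matrices satisfy $B_kB_{k+1}=0$. We write
$b=b_{\max}=\max_k\|B_k\|$. Each edge has a head and a distinct tail, so
$b>0$.
\end{definition}

\begin{definition}[Topological spinor]
A spinor $z=(z_0,\dots,z_K)\in\RR^{\mathcal Nd}$ places a vector
$z_k^\sigma\in\RR^d$ on each $k$-cell $\sigma$. The matrix $B_k$ acts on the
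block $z_k$ as $B_k\otimes I_d$, which has the same norm.
\end{definition}

\begin{definition}[Boundary and Dirac operators]
The boundary operator is
\[
Bz=(B_1z_1,\dots,B_Kz_K,0).
\]
Given $\gamma_0,\gamma_1>0$, the Dirac operator and its weighted version are
\[
D=B+B^\top,\qquad \Dw=\gamma_0B+\gamma_1B^\top .
\]
\end{definition}

For $K=2$ these are the operators of~\cite{dosc}, where $B$ is denoted by
$D^\downarrow$. From $B_kB_{k+1}=0$ and $\|Bz\|^2=\sum_k\|B_kz_k\|^2$ we have
\begin{equation}
\label{eq:B}
B^2=0,\qquad \|B\|=b .
\end{equation}

%======================================================================
\section{The Distributed Optimization Framework}
\label{sec:framework}
%======================================================================

We now recall the hypotheses and the dynamics of~\cite{dosc} and identify the
equilibrium.

\subsection{Standing Assumptions}

Each $k$-cell $\sigma$ carries a cost $F_k^\sigma:\RR^d\to\RR$.

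\begin{assumption}[Strong convexity]
\label{ass:convex}
The costs are of class $C^2$, and $\nabla^2F_k^\sigma\succeq\nu I_d$
everywhere, for a common constant $\nu>0$.
\end{assumption}

\begin{assumption}[Topological admissibility]
\label{ass:topology}
Some sign vector $\hU\in\{-1,1\}^{\mathcal N}$, equal to $1$ on the nodes,
satisfies $D\hU=0$.
\end{assumption}

\begin{assumption}[Orientation equivariance]
\label{ass:even}
Each cost can be written as
$F_k^\sigma(x)=h_k^\sigma(x)-\hU_k^\sigma\ip{c_k^\sigma}{x}$, with
$h_k^\sigma$ an even function and $c_k^\sigma\in\RR^d$.
\end{assumption}

\begin{assumption}[Target compatibility]
\label{ass:compat}
A single point $z^*\in\RR^d$ satisfies $\nabla h_k^\sigma(z^*)=c_k^\sigma$ for
all cells.
\end{assumption}

Integrating the Hessian bound along a segment gives
\begin{equation}
\label{eq:monotone}
\ip{x-x'}{\nabla F_k^\sigma(x)-\nabla F_k^\sigma(x')}\ge\nu\|x-x'\|^2
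\qquad(x,x'\in\RR^d).
\end{equation}

\subsection{DOSC Dynamics}

The objective is $F(z)=\sum_{k,\sigma}F_k^\sigma(z_k^\sigma)$, and the spinor
evolves by
\begin{equation}
\label{eq:dosc}
\dot z=-\nabla F(z)-\Dw z .
\end{equation}
The vector field is $C^1$, so each initial condition determines a unique
solution, which continues for as long as it stays bounded.

\subsection{The synchronized optimum}

The next statement is~\cite[Theorem~7]{dosc}. For completeness, we include its
proof, which is the original one written in terms of $B$.

\begin{theorem}[Synchronized optimum]
\label{thm:sync}
Under Assumptions~\ref{ass:convex}--\ref{ass:compat}, the spinor
$\Phi^*=\hU\otimes z^*$ satisfies
\begin{equation}
\label{eq:equilibrium}
\nabla F(\Phi^*)=0,\qquad \Dw\Phi^*=0 .
\end{equation}
It is the unique minimizer of $F$ and the only equilibrium of~\eqref{eq:dosc}
of the form $\hU\otimes x$. If some $c_k^\sigma$ is nonzero, so is $z^*$.
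\end{theorem}

\begin{proof}
Since $\nabla h_k^\sigma$ is odd,
$\nabla F_k^\sigma(\hU_k^\sigma z^*)
=\hU_k^\sigma\bigl(\nabla h_k^\sigma(z^*)-c_k^\sigma\bigr)=0$.
By strong convexity, $\Phi^*$ is the only critical point and the only
minimizer of $F$. Oddness also shows that $z^*=0$ forces every $c_k^\sigma=0$.

If $u=\hU\otimes x$, then $Du=0$, so $Bu=-B^\top u$ and
$\|Bu\|^2=-\ip{B^2u}{u}=0$. Hence $Bu=B^\top u=0$ and $\Dw u=0$. Such a
spinor is therefore an equilibrium exactly when $\nabla F(u)=0$, that is, when
$u=\Phi^*$.
\end{proof}

%======================================================================
\section{Convergence analysis}
\label{sec:convergence}
%======================================================================

In this section, we bound the coupling, deduce global convergence, and then
show that the result is sharp in the isotropic case. We write
\[
\gamma=\sqrt{\gamma_0\gamma_1},\qquad r=\sqrt{\gamma_0/\gamma_1},\qquad
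\kappa=\nu-\gamma b ,
\]
so that condition~\eqref{eq:condition} reads $\kappa>0$.

\subsection{The boundary inequality}

\begin{lemma}[Boundary inequality]
\label{lem:boundary}
Every spinor $y$ satisfies $\ip{y}{Dy}\ge-b\|y\|^2$.
\end{lemma}

\begin{proof}
By~\eqref{eq:B},
\[
\|By\|=\bigl\|B\bigl(y+b^{-1}By\bigr)\bigr\|\le\|by+By\| .
\]
Squaring and canceling $\|By\|^2$ leaves $0\le b^2\|y\|^2+2b\ip{y}{By}$, and
$2\ip{y}{By}=\ip{y}{Dy}$.
\end{proof}

\subsection{Global convergence}

The following theorem contains~\cite[Theorem~10]{dosc}.

\begin{theorem}[Global convergence]
\label{thm:global}
Under Assumptions~\ref{ass:convex}--\ref{ass:compat}, every solution
of~\eqref{eq:dosc} exists for all $t\ge0$ and satisfies
\begin{equation}
\label{eq:global}
\|z(t)-\Phi^*\|\le\max\{r,r^{-1}\}^{K}\,e^{-\kappa t}\,\|z(0)-\Phi^*\| .
\end{equation}
In particular, under~\eqref{eq:condition}, all solutions converge
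exponentially to $\Phi^*$ at rate
$\kappa=\nu-b_{\max}\sqrt{\gamma_0\gamma_1}$.
\end{theorem}

\begin{proof}
Let $R$ multiply the block of dimension $k$ by $r^k$. Since $B$ lowers the
dimension by one and $B^\top$ raises it by one, $RB=r^{-1}BR$ and
$RB^\top=rB^\top R$. As $\gamma_0/r=\gamma_1r=\gamma$, this gives
$R\Dw=\gamma DR$. Because $\Dw\Phi^*=0$, the rescaled error $y=R(z-\Phi^*)$
obeys
\begin{equation}
\label{eq:y}
\dot y=-R\,\nabla F(z)-\gamma Dy,\qquad z=\Phi^*+R^{-1}y .
\end{equation}
Now apply~\eqref{eq:monotone} on each cell with $x'=\hU_k^\sigma z^*$, where
the gradient vanishes, and apply Lemma~\ref{lem:boundary} to the coupling:
\begin{align*}
\frac12\frac{d}{dt}\|y\|^2
&=-\sum_{k,\sigma}r^{2k}
  \ip{z_k^\sigma-\hU_k^\sigma z^*}{\nabla F_k^\sigma(z_k^\sigma)}
  -\gamma\ip{y}{Dy}\\
&\le-\nu\|y\|^2+\gamma b\|y\|^2=-\kappa\|y\|^2 .
\end{align*}
Thus $\|y(t)\|\le e^{-\kappa t}\|y(0)\|$. This excludes escape in finite time
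and gives~\eqref{eq:global}, since $\|R\|\,\|R^{-1}\|=\max\{r,r^{-1}\}^K$.
\end{proof}

For $K=2$, the function $\|y\|^2$ is a constant multiple of the Lyapunov
function of~\cite{dosc}.

\subsection{Isotropic stability condition}

We call $\Phi^*$ \emph{locally exponentially stable with rate} $\mu>0$ if
there is a constant $C$ such that
$\|z(t)-\Phi^*\|\le Ce^{-\mu t}\|z(0)-\Phi^*\|$ for all $t\ge0$ and all $z(0)$
in a neighborhood of $\Phi^*$. We use the differentiable dependence of
solutions on initial conditions~\cite[Chapter~V]{hartman}: if $f$ is $C^1$,
$f(0)=0$, and $y_\varepsilon$ solves $\dot y=f(y)$ with
$y_\varepsilon(0)=\varepsilon w$, then
$y_\varepsilon(t)/\varepsilon\to e^{tf'(0)}w$ as $\varepsilon\to0$, for each
fixed $t\ge0$. The following theorem contains~\cite[Theorem~9]{dosc}.

\begin{theorem}[Sharpness in the isotropic case]
\label{thm:isotropic}
Let Assumptions~\ref{ass:convex}--\ref{ass:compat} hold, and suppose that
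$\nabla^2F(\Phi^*)=\nu I$. Then $\Phi^*$ is locally exponentially stable with
rate $\mu>0$ if and only if $\mu\le\kappa$. Hence local exponential stability
is equivalent to~\eqref{eq:condition}. The slowest mode of the linearization
has rate exactly $\kappa$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:global} gives every rate $0<\mu\le\kappa$. For the converse,
since $\|B\|=b$, we may choose $v\ne0$ with $B^\top Bv=b^2v$. Then $Bv\neq0$,
and $B^\top v=b^{-2}(B^\top)^2Bv=0$. The vector $w=bv-Bv$ satisfies
\[
Bw=b\,Bv\ne0,\qquad B^\top w=-b^2v,\qquad\text{so that}\qquad
w\neq0,\quad Dw=-bw .
\]
The Jacobian of~\eqref{eq:y} at $y=0$ is the symmetric matrix
$-(\nu I+\gamma D)$. It has the eigenvector $w$ with eigenvalue $-\kappa$, and
by Lemma~\ref{lem:boundary} it has no larger eigenvalue.

Suppose that $\Phi^*$ is locally exponentially stable with rate $\mu$. Since
$R$ is invertible, there is a constant $C'$ such that, for all small
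$\varepsilon>0$, the solution of~\eqref{eq:y} starting at $\varepsilon w$
satisfies $\|y_\varepsilon(t)\|\le C'e^{-\mu t}\varepsilon\|w\|$. Dividing by
$\varepsilon\|w\|$ and letting $\varepsilon\to0$ gives
$e^{-\kappa t}\le C'e^{-\mu t}$ for all $t\ge0$. Therefore $\mu\le\kappa$.
\end{proof}

%======================================================================
\section{Examples}
\label{sec:examples}
%======================================================================

The proof of the main result is now complete. We return to two settings
simulated in~\cite{dosc}: the first shows what Lemma~\ref{lem:boundary} gains
over the obvious estimate, and the second gives a further consequence
of~\eqref{eq:y}.

\subsection{Homogeneous square lattice on the torus}

For $K=2$, applying the Cauchy--Schwarz inequality to each incidence matrix
separately gives only
\[
-\ip{y}{Dy}\le2\|y_1\|\bigl(\|B_1\|\,\|y_0\|+\|B_2\|\,\|y_2\|\bigr)
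\le\sqrt{\|B_1\|^2+\|B_2\|^2}\;\|y\|^2 .
\]
Consider a square lattice on the torus with even side lengths and coherently
oriented faces. Both $B_1B_1^\top$ and $B_2^\top B_2$ are Laplacians of
$4$-regular bipartite graphs, so $\|B_1\|^2=\|B_2\|^2=8$. For $\nu=1$, the
estimate above proves convergence when $\gamma_0\gamma_1<1/16$, whereas
Lemma~\ref{lem:boundary} reaches the true threshold $\gamma_0\gamma_1<1/8$.
The loss occurs because the separate estimates ignore the identity $B_1B_2=0$.

\subsection{Heterogeneous costs}

\begin{proposition}[Local stability for arbitrary Hessians]
\label{prop:hetero}
Under Assumptions~\ref{ass:convex}--\ref{ass:compat}, let
$H=\nabla^2F(\Phi^*)$, and let $\lambda$ be the largest eigenvalue of
$-H^{-1/2}DH^{-1/2}$. Then $\lambda>0$, and $\Phi^*$ is locally exponentially
stable if and only if $\gamma_0\gamma_1<\lambda^{-2}$.
\end{proposition}

\begin{proof}
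The vector $w$ constructed above has $\ip{w}{Dw}<0$, so $\lambda>0$. The
matrix $H$ is block diagonal over the cells and hence commutes with $R$. The
Jacobian of~\eqref{eq:y} at $0$ is therefore the symmetric matrix
$-(H+\gamma D)$. An equilibrium of a $C^1$ vector field is locally
exponentially stable if and only if all eigenvalues of its Jacobian have
negative real part~\cite[Corollary~4.3]{khalil}. Here this means
$H+\gamma D\succ0$, or equivalently $I+\gamma H^{-1/2}DH^{-1/2}\succ0$, which
is $\gamma\lambda<1$.
\end{proof}

In~\cite[Section~5.3]{dosc}, an asymmetry in simulated consensus times is
taken to indicate that heterogeneity breaks the product form of the stability
condition. Proposition~\ref{prop:hetero} shows that the product form persists.
The time needed to reach a fixed tolerance can still depend on the ratio
$\gamma_0/\gamma_1$, through $R$.

\begin{remark}
Invariance of the manifold $\{\hU\otimes x:x\in\RR^d\}$ is also asserted
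in~\cite{dosc}, outside the theorem statements. We have not used it, and for
heterogeneous costs it can fail. If $F_k^\sigma(x)=\frac{k+1}{2}\|x\|^2$, the
velocity at $\hU\otimes x$ has blocks $-(k+1)\hU_k^\sigma x$, so it is not
tangent to the manifold when $x\neq0$.
\end{remark}

%======================================================================
\section{Conclusions and Future Work}
\label{sec:conclusions}
%======================================================================

We have derived the convergence theorem of~\cite{dosc} from three properties
of the boundary operator: it lowers the dimension by one, it squares to zero,
and its norm is $b_{\max}$. The first property lets a rescaling replace the
two coupling strengths by their geometric mean. The other two give the sharp
bound on the coupling (Lemma~\ref{lem:boundary}) and a vector that attains it.
Global convergence (Theorem~\ref{thm:global}) and sharpness
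(Theorem~\ref{thm:isotropic}) follow for complexes of every dimension.

The rescaling relies on the coupling strengths being scalars. For the
matrix-valued couplings of~\cite{carletti2024}, a symmetrizing change of
variables need not exist, and when it exists it need not
preserve~\eqref{eq:monotone}. We do not know whether a sharp global criterion
in that setting has an equally short proof.

\end{document}
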